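\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\SRPT}{\textsf{SRPT}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\title{Between Revoke and Restart: Exact Deterministic Ratios\\ for Unweighted Throughput on One Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic online algorithms for unweighted throughput scheduling on one machine. The optimal competitive ratio is $0$ if an aborted job is lost, and $1/2$ if jobs can be restarted freely. We ask how many restarts a job needs, and what they are worth.

If each job may be restarted at most $b$ times, we prove that the optimal ratio is exactly $b/(2b+1)$. Thus one restart gives $1/3$, and no finite number gives $1/2$. More generally, we determine the optimal ratio when restarting a job $i$ times reduces the profit by $\Lambda(i)$, for \emph{every} nondecreasing function $\Lambda$ with $\Lambda(0)=0$. For convex $\Lambda$ the ratio is $\sup_{b\ge0}\,(b-\Lambda(b))/(2b+1)$. For every $\Lambda$, an optimal algorithm runs the shortest-remaining-processing-time rule with a fixed, possibly infinite, limit on the restarts of each job.

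A shared budget behaves differently. If every released job adds $\beta$ restarts to a common pool, the optimal ratio is exactly $\min\{\beta,1/2\}$.
\end{abstract}

\section{Introduction}

In throughput scheduling, jobs arrive over time at a single machine. A job has a release time $r$, a processing time $p$ and a slack $s$. It is completed if it receives $p$ uninterrupted units of processing beginning in $[r,r+s]$. An online algorithm learns of each job at its release and tries to complete as many jobs as possible. It may abort the running job, and two models describe what happens next.
\begin{enumerate}
\item In the \emph{preemption-revoke} model, the job is lost. No deterministic algorithm has a positive competitive ratio~\cite{He25}.
\item In the \emph{preemption-restart} model, the job may be started again from scratch any number of times. The optimal deterministic ratio is $1/2$~\cite{Hoogeveen00}.
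\end{enumerate}
These are the two ends of a scale, since a system may allow a few retries per job or charge for each one. We determine the optimal ratio along the whole scale.

\subsection{Related Work}

For unweighted jobs without slack, Faigle and Nawijn~\cite{FaigleNawijn} showed that revoking suffices to match the offline optimum. With slack and restarts, Chrobak et al.~\cite{Chrobak} obtained the optimal deterministic ratio $2/3$ for equal-length jobs. Zhou and Li~\cite{ZhouLi} recently studied jobs of equal slack. Both of these papers treat restarts as free and unlimited.

Limits and prices on interruptions have appeared in other problems. Fu et al.~\cite{Fu08} minimize makespan on a batch machine when a job can be restarted only once. Fung~\cite{Fung14} studies throughput with preemption penalties for jobs whose weight is their length. There the charge is for aborting a job. Here aborting is free, as in the revoke model, and the charge is for trying again.

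Three papers are closest to ours. Hoogeveen, Potts and Woeginger~\cite{Hoogeveen00} proved that the shortest-remaining-processing-time rule (\SRPT) is $1/2$-competitive with restarts, and that this is optimal. He~\cite{He25} ruled out a constant ratio in the revoke model by nesting each new job inside the execution of the previous one. Borodin, He and Mottu~\cite{BHM26} showed that the exact ratio in the revoke model is $1/(k+1)$ for $k$ distinct processing times. We know of no published bounds between the two models.

\subsection{Our Contribution}

Suppose that a completed job earns $1$, and that a job restarted $i$ times costs $\Lambda(i)$ in total, where $\Lambda$ is nondecreasing and $\Lambda(0)=0$. Put $\gamma_0:=0$ and
\begin{equation}\label{eq:gamma}
\gamma_b:=\min\left\{\frac{b-\Lambda(b)}{2b+1},\ \min_{1\le i\le b}\frac{i-\Lambda(i)}{2i}\right\}\quad(1\le b<\infty),
\qquad
\gamma_\infty:=\inf_{i\ge1}\frac{i-\Lambda(i)}{2i}.
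\end{equation}
We prove in Theorems~\ref{thm:alg} and~\ref{thm:main} that the optimal deterministic ratio on one machine is exactly
\[
\rho(\Lambda):=\max_{0\le b\le\infty}\gamma_b .
\]
The maximum exists because $\limsup_{b\to\infty}\gamma_b\le\gamma_\infty$. A cap of $b$ restarts per job gives $b/(2b+1)$, and a fee of $\lambda\le1$ per restart gives $(1-\lambda)/2$. The theorems of~\cite{He25} and~\cite{Hoogeveen00} are the two extreme cases.

We also solve the problem with a shared restart budget (Theorem~\ref{thm:pool}). Finally, we extend the $1/(k+1)$ guarantee of~\cite{BHM26} to every cap $b$. For $b\ge2$ this extension is tight up to an additive constant in $k$ (Theorem~\ref{thm:lengths}).

The algorithm is the rule of~\cite{Hoogeveen00} with a limit on restarts, and its analysis adds a count of restarts to the charging argument in~\cite[Theorem~1]{BHM26}. The main work is the matching impossibility result. It uses the nesting idea of~\cite{He25,BHM26}, but now every nested instance may give the algorithm many completions, and the algorithm can return to the outer job afterwards. We therefore track the additive quantity $\ALG-c\cdot\OPT$. For $c>\rho(\Lambda)$ we give two constructions that together can lower any nonnegative bound on it.

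\section{Preliminaries}

\subsection{Problem Definition}

An instance is a finite set of jobs $J=(r,p,s)$ with $p>0$ and $s\ge0$. The \emph{window} of $J$ is $[r,r+p+s)$. An \emph{attempt} of $J$ starts at some time $a\in[r,r+s]$ and occupies the machine for a positive amount of time. It \emph{succeeds} if it occupies all of $[a,a+p)$. In that case $J$ is completed and is not attempted again. An algorithm makes finitely many attempts on each instance. At any time, completions are recorded first, then new jobs are revealed, and then the algorithm acts.

\subsection{The Priced-Restart Model}

Every attempt of a job after its first is a \emph{restart}. A \emph{cost function} is a nondecreasing map $\Lambda:\{0,1,2,\dots\}\to[0,\infty]$ with $\Lambda(0)=0$, known to the algorithm. If each job $J$ is restarted $n_J$ times, the \emph{profit} is
\[
(\text{number of completed jobs})-\sum_J\Lambda(n_J).
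\]
A \emph{cap of $b$} is the function with $\Lambda(i)=0$ for $i\le b$ and $\Lambda(i)=\infty$ for $i>b$. Under a cap, the last permitted attempt may still be aborted, and the job is then lost. The revoke model is the cap of $0$, and the restart model is $\Lambda\equiv0$.

\subsection{Notation and Convention on Competitive Ratios}

We write $\ALG$ for a deterministic online algorithm and also for its profit. We write $\OPT$ for an optimal offline schedule and also for the number of jobs it completes. An offline schedule needs no restarts, so $\OPT$ does not depend on $\Lambda$. An algorithm is \emph{$c$-competitive} if $\ALG\ge c\cdot\OPT$ on every instance. Our impossibility results hold even if an additive constant is allowed.

\subsection{Notation Summary}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$J=(r,p,s)$ & Release time, processing time and slack of a job\\
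$n_J$ & Number of restarts of $J$\\
$\Lambda(i)$ & Total cost of restarting one job $i$ times\\
$\gamma_b$, $\rho(\Lambda)$ & The ratios in~\eqref{eq:gamma} and their maximum\\
$c$ & A target competitive ratio\\
$S_c(i):=(1-2c)i-\Lambda(i)$ & Surplus of $i$ restarts at target $c$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\end{table}

We will use the following equivalences, valid for $i\ge1$:
\begin{equation}\label{eq:equiv}
S_c(i)\ge0\iff c\le\frac{i-\Lambda(i)}{2i},
\qquad\qquad
S_c(i)\ge c\iff c\le\frac{i-\Lambda(i)}{2i+1}.
\end{equation}

\section{A Warm-Up Algorithm}

We begin with the algorithm, whose analysis explains the form of~\eqref{eq:gamma}. Fix $b\in\{0,1,\dots,\infty\}$. The algorithm $\SRPT_b$ \emph{discards} a job when it aborts that job for the $(b+1)$st time. A job $(r,p,s)$ is \emph{available} at a time $t\in[r,r+s]$ if it is not running, completed or discarded. There are two rules, with ties broken in any fixed way.
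\begin{enumerate}
\item If the machine is free and some job is available, start a shortest available job.
\item If the running attempt is due to finish at time $f$, and a job released at the current time $t$ has $t+p<f$, abort the attempt and start a shortest job released at $t$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every cost function $\Lambda$ and every $b\in\{0,1,\dots,\infty\}$ with $\gamma_b\ge0$, the algorithm $\SRPT_b$ is $\gamma_b$-competitive for unweighted throughput on one machine.
\end{theorem}

We first establish a counting lemma. A \emph{chain} begins with an attempt started by Rule~1, continues through the attempts started by Rule~2, and ends at the next completion. Along a chain, both the due finishing time and the processing time strictly decrease.

\begin{lemma}\label{lem:count}
Suppose that $\SRPT_b$ completes $N$ jobs and discards $D$ jobs. Then only the first attempt of a chain can be a restart, and
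\[
\sum_J n_J\le N,\qquad \OPT\le 2N+D.
\]
\end{lemma}

\begin{proof}
Rule~2 starts only newly released jobs, so it never makes a restart. There are $N$ chains, which gives the first inequality.

Let $J=(r,p,s)$ be a job that $\OPT$ runs in $[x,x+p)$ and that the algorithm never completes or discards. Throughout $[r,r+s]$ this job is available or running. Hence, after its action at time $x$, the algorithm is in a chain that began at some $t\le x$ and ends at some $f>x$.

If $r\le t$, then $J$ was available at $t$, and Rule~1 gives $f\le t+p$. If $t<r\le x$, then Rule~2 gives $f\le r+p$. In both cases $f\in(x,x+p]$. These intervals are disjoint for distinct jobs of $\OPT$, so there are at most $N$ such jobs $J$. Every other job of $\OPT$ is one of the $N$ completed or $D$ discarded jobs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The case $b=0$ is trivial. Let $b\ge1$ and $c:=\gamma_b$, so that $0\le c\le1/2$. By Lemma~\ref{lem:count},
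\[
\ALG-c\cdot\OPT\ \ge\ (1-2c)N-\sum_J\Lambda(n_J)-cD\ \ge\ \sum_J S_c(n_J)-cD.
\]
Every job has $n_J\le b$, so $S_c(n_J)\ge0$ by~\eqref{eq:equiv}. A discarded job has $n_J=b<\infty$, so $S_c(n_J)\ge c$. The right-hand side is therefore nonnegative.
\end{proof}

Under a cap of $b$, the proof says that each discarded job was restarted $b$ times, and that each of those restarts led to a different completion. These $b$ completions account for at most $2b$ jobs of $\OPT$, and the discarded job is one more. The next section shows that an adversary can impose all these losses at once on any algorithm.

\section{No Better Competitive Ratio}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a cost function and let $c>\rho(\Lambda)$. For every deterministic online algorithm on one machine and every $M>0$, there is an instance with $\ALG<c\cdot\OPT-M$ in which all jobs satisfy $s<2p$. Hence the optimal deterministic competitive ratio is exactly $\rho(\Lambda)$.
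\end{theorem}

For the definitions and the three lemmas below, fix $\Lambda$ and any $c>0$.

A \emph{gadget} is an adaptive rule that releases a nonempty finite set of jobs. All of them have $s<2p$, and all their windows lie in a fixed bounded interval. The rule makes decisions at finitely many predetermined times. A decision at time $t$ depends only on how the gadget's own jobs were processed strictly before $t$. Running a gadget against a deterministic algorithm thus produces an ordinary instance. By shifting and scaling time, we can place a gadget in any interval $[x,y)$.

The \emph{score} of a gadget $G$ in an execution is
\[
\sigma(G):=\ALG(G)-c\cdot\OPT(G),
\]
where both terms refer only to the jobs released by $G$. A real number $v$ is \emph{enforceable} if some gadget has score at most $v$ under every legal sequence of attempts. This guarantee persists in the presence of other jobs, since time spent on them can be regarded as idle time. A single job with zero slack shows that $1-c$ is enforceable.

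The first lemma makes a gadget costly to ignore.

\begin{lemma}\label{lem:blocker}
If $v\ge0$ is enforceable, there is a gadget $Z$, called a \emph{blocker}, such that $\sigma(Z)\le v$ always, and $\sigma(Z)\le v-1$ if $\ALG$ starts no job of $Z$.
\end{lemma}

\begin{proof}
Divide the interval into $\lceil1/c\rceil$ equal parts. Place a gadget enforcing $v$ in one part after another, and stop after the first copy in which $\ALG$ starts one of that copy's jobs. Scores add over the copies. An ignored copy has profit $0$ and optimum at least $1$, so its score is at most $-c$. Thus the total is at most $v$ if some copy is not ignored, and at most $-1\le v-1$ otherwise.
\end{proof}

We will build gadgets from a few \emph{outer jobs} and from blockers placed in disjoint intervals. Two facts control the score.
\begin{itemize}
\item[(F1)] If a successful attempt of an outer job covers the interval of a blocker $Z$, then $\ALG$ starts no job of $Z$. This completion and $\sigma(Z)$ then sum to at most $v$.
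\item[(F2)] If $m$ outer jobs can be scheduled together outside the intervals of the blockers, then the score is at most $(\text{profit on the outer jobs})-cm+\sum_Z\sigma(Z)$.
\end{itemize}

The next construction will bring enforceable values down to $1-2c$. It opens with the familiar pair of a job with slack and a job without (see, e.g.,~\cite{Hoogeveen00,Chrobak}). It then places a second pair inside the first, timed so that one blocker stops the restarts of both jobs with slack.

\begin{lemma}\label{lem:five}
If $v\ge0$ is enforceable, then so is
\[
\max\{\,1-2c,\ \ v-c,\ \ v+1-3c-\Lambda(1)\,\}.
\]
\end{lemma}

\begin{proof}
The gadget lies in $[0,28)$ and contains at most one blocker. Its outer jobs are chosen from
\[
A=(0,11,17),\quad B=(10,7,0),\quad A'=(11,4,5),\quad B'=(14,2,0),\quad C=(15,2,0).
\]
The latest start of $A$ is $17$, and that of $A'$ is $16$. See Figure~\ref{fig:five}.

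\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.52cm,y=0.6cm]
\fill[gray!25] (18,0) rectangle (19,5.5);
\fill[gray!25] (20,0) rectangle (21,5.5);
\draw[->] (0,0)--(29,0);
\foreach \x in {0,10,11,14,15,16,17,18,19,20,21,28}
  \draw (\x,0.1)--(\x,-0.1) node[below]{\scriptsize $\x$};
\draw[|-|] (0,5)--(28,5);
\draw[line width=3pt] (0,5) node[left]{$A$}--(11,5);
\draw[line width=3pt] (10,4) node[left]{$B$}--(17,4);
\draw[|-|] (11,3)--(20,3);
\draw[line width=3pt] (11,3) node[left]{$A'$}--(15,3);
\draw[line width=3pt] (14,2) node[left]{$B'$}--(16,2);
\draw[line width=3pt] (15,1) node[left]{$C$}--(17,1);
\end{tikzpicture}
\caption{Earliest executions (thick), windows (thin), and the two possible positions of the blocker (shaded).}
\label{fig:five}
\end{figure}

\hd{Step 1.} Release $A$ at time $0$.

\hd{Case 1 ($\ALG$ does not start $A$ before time $10$).} Place a blocker in $[20,21)$ and release nothing else. A successful attempt of $A$ starts in $[10,17]$, so it covers the blocker. $\OPT$ can run $A$ in $[0,11)$. By (F1) and (F2), the score is at most $v-c$.

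\hd{Step 2.} Otherwise, release $B$ at time $10$.

\hd{Case 2 ($\ALG$ does not run $B$ throughout $[10,11)$).} Release nothing else. $\ALG$ can complete only $A$, while $\OPT$ runs $B$ in $[10,17)$ and $A$ in $[17,28)$. The score is at most $1-2c$.

\hd{Step 3.} Otherwise, $A$ has been attempted, and all its attempts that started before time $11$ have failed. Call an attempt of $A$ \emph{late} if it starts in $[11,17]$. A late attempt of $A$ is a restart, and it covers $[17,22)$ if it succeeds. Release $A'$ at time $11$. In each of the remaining cases we reserve a unit interval $I$ for a possible blocker.

\hd{Case 3 ($\ALG$ does not start $A'$ before time $14$).} Release $C$ at time $15$, set $I:=[20,21)$, and go to Step~5.

\emph{What $\ALG$ can do.} Any attempt of $A'$ starts in $[14,16]$. Successful attempts of $B$, $A'$ and $C$ would all cover $[16,17)$, so at most one of these jobs is completed.

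\emph{What $\OPT$ can do.} It runs $A$ in $[0,11)$, $A'$ in $[11,15)$ and $C$ in $[15,17)$.

\hd{Step 4.} Otherwise, $\ALG$ has started $A'$ in $[11,14)$ and has therefore lost $B$. Release $B'$ at time $14$.

\hd{Case 4 ($\ALG$ does not run $B'$ throughout $[14,15)$).} Set $I:=[20,21)$.

\emph{What $\ALG$ can do.} Among $B$, $A'$ and $B'$, it can complete only $A'$.

\emph{What $\OPT$ can do.} It runs $A$ in $[0,11)$, $B'$ in $[14,16)$ and $A'$ in $[16,20)$.

\hd{Case 5 ($\ALG$ runs $B'$ throughout $[14,15)$).} Release $C$ at time $15$ and set $I:=[18,19)$.

\emph{What $\ALG$ can do.} All attempts of $A'$ that started before time $15$ have failed. In this case only, we also call an attempt of $A'$ \emph{late} if it starts in $[15,16]$. Such an attempt is a restart, and it covers $[16,19)$ if it succeeds. Apart from late attempts, $\ALG$ can complete only $B'$ or $C$, and these two overlap.

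\emph{What $\OPT$ can do.} It runs $A$, $A'$ and $C$ as in Case~3.

\hd{Step 5.} In each of Cases~3--5 we have shown the following.
\begin{itemize}
\item[(i)] Three outer jobs can be scheduled together outside $I$.
\item[(ii)] Apart from late attempts, $\ALG$ completes at most one outer job.
\item[(iii)] Every late attempt is a restart, starts before $I$, and covers $I$ if it succeeds.
\end{itemize}
Place a blocker in $I$ if and only if $\ALG$ has made a late attempt. If it has not, the score is at most $1-3c\le1-2c$. If it has, it pays at least $\Lambda(1)$ on the outer jobs, and by (iii) at most one late attempt succeeds. By (F1) and (F2), the score is then at most $1-\Lambda(1)-3c+v$.
\end{proof}

The last construction answers successive attempts of one job with successive blockers. If $\ALG$ pauses or gives up early, it leaves room for $\OPT$ to run that job.

\begin{lemma}\label{lem:bait}
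If $v\ge0$ is enforceable and $h\ge1$ is an integer, then the following value is enforceable:
\[
\max\Big\{(h+1)v-\Lambda(h),\ \ \max_{0\le i<h}\big((i+1)v-\Lambda(i)-c\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Release one outer job $J=(0,p,2h)$ with $p:=2h+1\ge3$. The intervals $T_j:=[2j-1,2j+1)$ for $j=0,\dots,h$ cover all its feasible start times. At time $2j+1$, if $\ALG$ has started $J$ in each of $T_0,\dots,T_j$, place a blocker in $[2j+1,2j+2)$. Since $p\ge3$, a successful attempt that starts in $T_j$ covers this blocker.

\hd{Case 1 ($\ALG$ starts $J$ in every $T_j$).} There are $h+1$ blockers, and $\ALG$ pays at least $\Lambda(h)$ for $J$. Any successful attempt of $J$ covers a blocker. By (F1) and (F2), the score is at most $(h+1)v-\Lambda(h)$.

\hd{Case 2 ($T_j$ is the first interval in which $\ALG$ does not start $J$).} So far there are $j$ blockers, all ending by time $2j$. If $\ALG$ starts $J$ in $[2j+1,2h]$, place one final blocker in $[2j+p,2j+p+1)$. This can happen only if $j<h$. The decision depends only on the past, because $2j+p>2h$. Let $q\le h$ be the total number of blockers.

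\emph{What $\ALG$ can do.} It has made at least $q$ attempts of $J$. A successful attempt starting in $[2j+1,2h]$ covers the final blocker, so any successful attempt of $J$ covers some blocker.

\emph{What $\OPT$ can do.} It runs $J$ in $[2j,2j+p)$, which avoids all the blockers.

If $q\ge1$, the score is at most $qv-\Lambda(q-1)-c$, which is the term $i=q-1$. If $q=0$, then $J$ is never started and the score is $-c$, which is at most the term $i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $c>\gamma_0=0$. Since $c>\gamma_\infty$, by~\eqref{eq:equiv} there is a least $h\ge1$ with $S_c(h)<0$. For $1\le i<h$, the values $S_c(1),\dots,S_c(i)$ are nonnegative, so the inner minimum in the definition of $\gamma_i$ is at least $c$. As $\gamma_i<c$, we must have $(i-\Lambda(i))/(2i+1)<c$. Together with $S_c(0)=0$, this gives
\begin{equation}\label{eq:h}
S_c(h)<0,\qquad S_c(i)<c\quad\text{for all }0\le i\le h.
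\end{equation}

Suppose that no negative number is enforceable. Let $v^*\ge0$ be the infimum of the enforceable numbers. Every $v>v^*$ is enforceable. Applying Lemma~\ref{lem:five} and letting $v$ decrease to $v^*$, we obtain
\[
v^*\le\max\{\,1-2c,\ \ v^*-c,\ \ v^*+S_c(1)-c\,\}.
\]
By~\eqref{eq:h}, the last two terms are smaller than $v^*$. Hence $v^*\le1-2c$, and so for every $i\ge0$,
\[
(i+1)v^*-\Lambda(i)\le v^*+S_c(i).
\]
Applying Lemma~\ref{lem:bait} in the same way now gives
\[
v^*\le v^*+\max\Big\{S_c(h),\ \max_{0\le i<h}\big(S_c(i)-c\big)\Big\}<v^*,
\]
a contradiction.

Therefore some gadget enforces $-\delta$ for some $\delta>0$. Placing $n$ copies of it in consecutive intervals gives an instance with $\ALG\le c\cdot\OPT-n\delta$, and we take $n>M/\delta$. Theorem~\ref{thm:alg} supplies the matching algorithm.
\end{proof}

\begin{corollary}\label{cor:values}
The optimal deterministic ratio on one machine has the following values.
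\begin{itemize}
\item[(a)] With at most $b$ restarts per job, it is $b/(2b+1)$.
\item[(b)] With a fee $\lambda\in[0,1]$ for each restart, it is $(1-\lambda)/2$.
\item[(c)] For a convex cost function $\Lambda$, it is $\sup_{0\le b<\infty}\,(b-\Lambda(b))/(2b+1)$.
\item[(d)] For any cost function, it is positive if and only if $\Lambda(1)<1$, and it equals $1/2$ if and only if $\Lambda\equiv0$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow by substitution in~\eqref{eq:gamma}. In (c), the quotient $\Lambda(i)/i$ is nondecreasing. Hence $\gamma_b=(b-\Lambda(b))/(2b+1)$ whenever this fraction is nonnegative, $\gamma_b<0$ otherwise, and $\gamma_\infty$ is the limit of these fractions.

For (d), every $b\ge1$ has $\gamma_b\le(1-\Lambda(1))/2$, and $\gamma_1=(1-\Lambda(1))/3$ when $\Lambda(1)<1$. Also $\gamma_b<1/2$ for finite $b$, while $\gamma_\infty=1/2$ exactly when $\Lambda\equiv0$.
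\end{proof}

For example, if the $i$th restart of a job costs $i/20$, then it is optimal to allow four restarts per job, and the ratio is $7/18$.

\section{Shared Budgets and Few Processing Times}

No cap on the restarts of each job gives the ratio $1/2$. We now show that half a restart per job is enough if jobs can share their allowances. With a \emph{shared budget of rate $\beta\ge0$}, restarts cost nothing, but at every time the number of restarts so far must be at most $\beta$ times the number of jobs released so far.

\begin{theorem}\label{thm:pool}
With a shared budget of rate $\beta$, the optimal deterministic competitive ratio for unweighted throughput on one machine is $\min\{\beta,1/2\}$.
\end{theorem}

\begin{proof}
\emph{Algorithm.} Run $\SRPT_\infty$. Whenever Rule~1 calls for a restart that the budget forbids, drop all jobs released up to and including that time, and begin afresh. If this never happens, Lemma~\ref{lem:count} gives the ratio $1/2$.

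Otherwise, let $t$ be the last time it happens. Suppose that by then $n_0$ jobs have been released, $N_0$ jobs have been completed, and $R_0$ restarts have been made. The machine is free at $t$, so there have been exactly $N_0\ge1$ chains. Each contains at most one restart, and the first contains none. Thus $N_0\ge R_0+1>\beta n_0$. On the jobs released after $t$ the algorithm is $\SRPT_\infty$; let it complete $N_1$ of them. Then $\OPT\le n_0+2N_1$ and $\ALG\ge\beta n_0+N_1$, as required.

\medskip\noindent\emph{Impossibility.} The bound $1/2$ is Theorem~\ref{thm:main} with $\Lambda\equiv0$. For the bound $\beta$, we nest $n$ jobs in the manner of~\cite{He25}. Release $(0,3,2)$. If $\ALG$ starts it before time $1$, build the remaining $n-1$ jobs recursively inside $[1,2)$, and let $\OPT$ run the first job in $[2,5)$. Otherwise build them inside $[3,4)$, and let $\OPT$ run the first job in $[0,3)$. Thus $\OPT=n$.

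A successful first attempt of any job covers the windows of all later jobs. So at most one job is completed without a restart, and $\ALG\le1+\beta n$. Now let $n\to\infty$.
\end{proof}

Finally, we return to a cap of $b<\infty$ and limit the number of processing times. Define
\[
\tau_d:=\sum_{i=1}^d(b+1)^{-i},\qquad \tau_0:=0.
\]

\begin{theorem}\label{thm:lengths}
Consider one machine, a cap of $b$ restarts per job, and instances with at most $k\ge1$ distinct processing times. Then $\SRPT_b$ is $1/(2+\tau_{k-1})$-competitive. If $b\ge2$ and $k\ge9$, no deterministic algorithm has a ratio greater than $1/(2+\tau_{k-9})$.
\end{theorem}

For $b=0$ the guarantee is the ratio $1/(k+1)$ of~\cite{BHM26}. For fixed $b\ge2$, the theorem shows that the optimal ratio exceeds $b/(2b+1)$ by $\Theta((b+1)^{-k})$ as $k\to\infty$.

\begin{proof}
\emph{Algorithm.} Since $\tau_d$ increases with $d$, we may assume that there are exactly $k$ processing times. Number these classes $1,\dots,k$ from longest to shortest. Let $D_i$ count the discarded jobs of class $i$. Let $N_i$ count the chains whose first job has class at most $i$, with $N_0=0$.

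Distinct attempts of class $i$ lie in distinct chains, all counted by $N_i$. Moreover, every restart begins a chain. Hence
\[
(b+1)D_i\le N_i,\qquad bD_i\le N_i-N_{i-1}.
\]
We show by induction that $D_1+\dots+D_i\le\tau_iN_i$. The case $i=0$ is trivial. For $i\ge1$, using $b\tau_{i-1}<1$,
\[
D_1+\dots+D_i\le\tau_{i-1}(N_i-bD_i)+D_i
\le\Big(\tau_{i-1}+\frac{1-b\tau_{i-1}}{b+1}\Big)N_i=\tau_iN_i.
\]
Jobs of class $k$ are never aborted, so $D\le\tau_{k-1}N$. Lemma~\ref{lem:count} gives the guarantee.

\medskip\noindent\emph{Impossibility.} Let $d:=k-9$ and $c>1/(2+\tau_d)$. Since $\tau_d<1/b\le1/2$, we have $c>2/5$. We count all processing times that a gadget can use in any execution. Lemma~\ref{lem:blocker} does not change this number, because its copies have equal scale. All blockers in Lemmas~\ref{lem:five} and~\ref{lem:bait} occupy unit intervals, so these lemmas add at most four processing times and one processing time, respectively.

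Start with one job and the value $1-c$. Apply the following steps, stopping as soon as the value is negative.
\begin{enumerate}
\item Apply Lemma~\ref{lem:five} twice. Here $\Lambda(1)=0$ and $\min\{c,3c-1\}\ge c/2$, so each application takes $v$ to at most $\max\{1-2c,\,v-c/2\}$. We reach $1-2c$ with at most nine processing times.
\item Apply Lemma~\ref{lem:bait} $d$ times with $h=b+1$. Since $\Lambda(h)=\infty$, each application takes $v$ to $(b+1)v-c$.
\end{enumerate}
If we have not stopped earlier, the final value is $(b+1)^d\big(1-c(2+\tau_d)\big)<0$. So a gadget with at most $k$ processing times enforces a negative value. Repeating it at one scale completes the proof.
\end{proof}

\section{Conclusions and Discussion}

We determined the optimal deterministic ratio for unweighted throughput on one machine under every nondecreasing restart cost. As the number of restarts per job grows from zero, the ratio passes through $0,\,1/3,\,2/5,\,3/7,\dots$, so the first restart closes two thirds of the gap between revoking and restarting. In the priced model, an optimal algorithm uses the cost function only to choose when to give up on a job.

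Several questions remain. Our gadgets react to the algorithm, so they do not determine how a cap affects the optimal randomized ratio. They also use the fact that starting one job interrupts every other, and the exact ratios on several machines are open. For $k$ processing times and $b\ge1$, Theorem~\ref{thm:lengths} leaves the exact value undetermined, and for $b=1$ we do not know the rate of convergence to $1/3$. Finally, one could let a restart reduce the reward for completing a job, instead of charging a fee whether or not the job is completed.

\begin{thebibliography}{9}

\bibitem{BHM26}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, 2026.

\bibitem{Chrobak}
M.~Chrobak, W.~Jawor, J.~Sgall and T.~Tich\'y.
Online scheduling of equal-length jobs: randomization and restarts help.
\emph{SIAM Journal on Computing} 36(6), 2007.

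\bibitem{FaigleNawijn}
U.~Faigle and W.~M.~Nawijn.
Note on scheduling intervals on-line.
\emph{Discrete Applied Mathematics} 58, 1995.

\bibitem{Fu08}
R.~Fu, J.~Tian, J.~Yuan and C.~He.
On-line scheduling on a batch machine to minimize makespan with limited restarts.
\emph{Operations Research Letters} 36, 2008.

\bibitem{Fung14}
S.~P.~Y.~Fung.
Online scheduling with preemption or non-completion penalties.
\emph{Journal of Scheduling} 17, 2014.

\bibitem{He25}
C.~He.
Revoke vs.\ restart in unweighted throughput scheduling.
arXiv:2510.15318, 2025.

\bibitem{Hoogeveen00}
H.~Hoogeveen, C.~N.~Potts and G.~J.~Woeginger.
On-line scheduling on a single machine: maximizing the number of early jobs.
\emph{Operations Research Letters} 27, 2000.

\bibitem{ZhouLi}
Z.~Zhou and X.~Li.
Online throughput with equal slack: processing times and weights.
arXiv:2612.23689, 2026.

\end{thebibliography}

\end{document}
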